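\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ques}{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\DeclareMathOperator{\diam}{diam}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^{2}}
\newcommand{\seg}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\Dto}{\xrightarrow{\ \Delta\ }}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{The Schauder--Tychonoff Theorem in Hadamard Spaces}
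\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\vspace{-1.2cm}

\begin{abstract}
We decide whether the Schauder--Tychonoff theorem holds for $\Delta$-convergence, the weak convergence of Hadamard spaces. If the weak topology of a bounded closed convex set is Hausdorff, the theorem holds, and so does its Kakutani--Fan--Glicksberg extension. In fact, a separable set of this kind is an absolute retract in its weak topology. In general, the theorem is false. We construct a bounded Hadamard space that retracts weakly onto a $2$-sphere, and another with a fixed point free self-map that is both continuous and $\Delta$-continuous. We also prove a weak approximate fixed point theorem valid in every Hadamard space, and give an application to quasi-equilibrium problems.
\end{abstract}

\section{Introduction}

Quasi-equilibrium problems are equilibrium problems whose constraints depend on the unknown. For a set $K$, a bifunction $F : K \times K \to \R$ and a set-valued map $M : K \rightrightarrows K$, the problem reads:
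\[
\text{Find $\bar x \in M(\bar x)$ with $F(\bar x,y) \geq 0$ for all $y \in M(\bar x)$.} \tag*{$QEP(M,F)$}
\]
In linear spaces, two tools provide solutions. When $M \equiv K$, one uses the KKM principle. When $M$ varies, one uses the Schauder--Tychonoff theorem \cite{Ty} or its set-valued form due to Fan and Glicksberg \cite{Fan,Gl}. In infinite dimensions both tools are applied in the weak topology. For instance, every weakly continuous self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point.

The first tool is available in all Hadamard spaces. Kumam and Chaipunya \cite{KC} proved the KKM principle without assuming that finite sets have compact closed convex hulls, an assumption that Goodwin \cite{Go} has since shown can fail (see also \cite{Ly}). Khatibzadeh and Mohebbi \cite{KM} gave versions of the KKM principle and of Fan's inequality for $\Delta$-convergence, and Kohsaka \cite{Ko} treated Sion's minimax theorem.

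The second tool has been available under \emph{metric} compactness, through the work of Niculescu and Roven\c{t}a \cite{NR} and of Ariza-Ruiz, Li and L\'opez-Acedo \cite{ALL}. Lytchak and Petrunin \cite{LP} showed that $\Delta$-convergence defines a compact topology on every bounded closed convex set, and that this topology need not be Hausdorff. To our knowledge, it was not known whether it has the fixed point property, even when it is Hausdorff. The linear proof does not transfer, because it needs small convex neighborhoods.

In this paper, we answer the question in both cases. If the topology is Hausdorff and the set is separable, we prove that it is an absolute retract (Theorem~\ref{thm:AR}). The Schauder--Tychonoff and Kakutani--Fan--Glicksberg theorems follow, with no separability assumption (Theorem~\ref{thm:KFG}). Without the Hausdorff property, both theorems are false. A bounded finite-dimensional Hadamard space can retract weakly onto a $2$-sphere (Theorem~\ref{thm:sphere}), and fixed points can be absent even for maps that are also metrically continuous (Theorem~\ref{thm:both}). Thus the KKM principle extends to all Hadamard spaces, while its fixed point counterpart for the weak topology does not. What remains true in general is that a map continuous in both senses has a point that no $\Delta$-continuous function distinguishes from its image (Theorem~\ref{thm:general}).

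The paper is arranged as follows. Section~\ref{sec:prelim} collects the facts we need on convex combinations and $\Delta$-convergence. Section~\ref{sec:sep} treats the Hausdorff case and solves $QEP(M,F)$. Section~\ref{sec:general} contains the theorem for arbitrary Hadamard spaces, and Section~\ref{sec:counter} the two counterexamples.

\section{Preliminaries and Auxiliaries}\label{sec:prelim}

We refer to \cite{BH} for $\CAT(0)$ geometry and to \cite{GD} for absolute retracts, the degree and the fixed point index.

\subsection{Hadamard spaces}

Let $(X,\rho)$ be a Hadamard space, that is, a complete $\CAT(0)$ space. We write $\seg{x}{y}$ for the geodesic from $x$ to $y$, and $(1-t)x \oplus ty$ for its point at distance $t\rho(x,y)$ from $x$. The following inequalities are standard:
\begin{gather}
\rho^2((1-t)x\oplus ty,z) \leq (1-t)\rho^2(x,z)+t\rho^2(y,z)-t(1-t)\rho^2(x,y), \label{eq:CN}\\
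\rho((1-t)x\oplus ty,(1-t)x'\oplus ty') \leq (1-t)\rho(x,x')+t\rho(y,y'), \label{eq:conv}\\
\rho^2(y,a')+\rho^2(y',a) \leq \rho^2(y,a)+\rho^2(y',a')+2\rho(y,y')\rho(a,a'). \label{eq:quad}
\end{gather}
Nearest point projections onto closed convex sets are nonexpansive. By Reshetnyak's theorem \cite[II.11.1]{BH}, two Hadamard spaces glued along isometric closed convex subsets form a Hadamard space.

Throughout, $K \subset X$ is nonempty, bounded, closed and convex, $D := \diam K$, and $o \in K$ is a fixed base point. For $y_1,\dots,y_n \in K$ and a probability vector $\theta$, define recursively
\[
\bigoplus_{i=1}^n \theta_i y_i := \theta_1y_1 \oplus (1-\theta_1)\bigoplus_{i=2}^n \frac{\theta_i}{1-\theta_1}\,y_i,
\]
with value $y_1$ if $\theta_1=1$. This is the iterated cone used for the KKM principle in \cite{KC,KM}. It depends continuously on $(\theta,y)$, ignores terms of weight zero, and lies in every convex set containing the remaining terms. By \eqref{eq:conv},
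\begin{equation}\label{eq:lip}
\rho\Big(\bigoplus_i\theta_iy_i,\bigoplus_i\theta_iy_i'\Big) \leq \sum_i\theta_i\rho(y_i,y_i').
\end{equation}

\subsection{The weak topology}

A sequence $(y^k) \subset K$ is \emph{$\Delta$-convergent} to $x$, written $y^k \Dto x$, if $x$ minimizes $\limsup_k\rho(\cdot,y^k)$ along every subsequence. The limit is unique and lies in $K$. An equivalent condition on $x \in K$ is
\begin{equation}\label{eq:Delta}
\liminf_k\,[\rho(z,y^k)-\rho(x,y^k)] \geq 0, \quad \forall z\in K.
\end{equation}
The terms \emph{$\Delta$-closed} and \emph{$\Delta$-continuous} are meant sequentially. Continuity for the metric is called \emph{$\rho$-continuity}.

\begin{lem}\label{lem:seq}
Suppose that $y^k \Dto x$ in $K$.
\begin{enumerate}[label=(\roman*)]
\item $\liminf_k[\rho^2(a,y^k)-\rho^2(x,y^k)] \geq \rho^2(a,x)$ for all $a\in K$.
\item If $z^k\in\seg{x}{y^k}$, then $z^k\Dto x$.
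\item If $z^k \in K$ and $\rho(y^k,z^k)\to0$, then $z^k\Dto x$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), put $z=(1-t)x\oplus ta$ in \eqref{eq:Delta}, use \eqref{eq:CN}, divide by $t$ and let $t\to0$. For (ii), note that $\rho(z,z^k)-\rho(x,z^k)\geq\rho(z,y^k)-\rho(x,y^k)$. Part (iii) is immediate from \eqref{eq:Delta}.
\end{proof}

\begin{prop}[{\cite[Sections 3 and 5]{LP}}]\label{prop:LP}
The $\Delta$-closed subsets of $K$ are the closed sets of a compact and sequentially compact topology $\tau$, whose convergent sequences are the $\Delta$-convergent ones. Closed convex sets are $\tau$-closed. Every net in $K$ has a subnet that $\tau$-converges to a point $x \in K$ and each of whose tails contains a sequence $\Delta$-converging to $x$.
\end{prop}

In particular, $\Delta$-continuity is continuity for $\tau$. By Lemma~\ref{lem:seq}(i) and sequential compactness, $\Delta$-convergence in a finite product is coordinatewise.

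\begin{dfn}
We call $K$ \emph{separated} if $\tau$ is Hausdorff. A set $U\subset K$ \emph{absorbs} $x$ if every sequence in $K$ that $\Delta$-converges to $x$ is eventually in $U$.
\end{dfn}

\begin{rmk}
By \cite[Theorem 1.4]{LP}, $K$ is separated exactly when weak convergence of nets in $K$ comes from a topology. This holds if $K$ is compact, and in finite-dimensional $\CAT(0)$ cube complexes \cite[Proposition 1.5]{LP}. It holds if all sets $\{\rho(\cdot,a)\leq\rho(\cdot,b)\}$ are convex, as in Hilbert spaces, trees and real hyperbolic spaces of any dimension. It also holds if $K$ is reflexive in the sense of \cite{KC}, since the functions $\rho^2(a,\cdot)-\rho^2(b,\cdot)$ are then $\Delta$-continuous. Finite products of separated sets are separated.
\end{rmk}

\begin{lem}\label{lem:absorb}
\begin{enumerate}[label=(\roman*)]
\item If $U(x)$ absorbs $x$ for every $x\in K$, then finitely many of the sets $U(x)$ cover $K$.
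\item If $K$ is separated and $U$ absorbs $x$, then $U$ is a $\tau$-neighborhood of $x$.
\end{enumerate}
\end{lem}
\begin{proof}
If (i) fails, choose $y_A\notin\bigcup_{x\in A}U(x)$ for each finite $A\subset K$. This net eventually leaves every $U(x)$, which contradicts Proposition~\ref{prop:LP}. If (ii) fails, some net in $K\setminus U$ $\tau$-converges to $x$. Since limits are unique, Proposition~\ref{prop:LP} gives a sequence in $K\setminus U$ that $\Delta$-converges to $x$, a contradiction.
\end{proof}

\section{Fixed Points in Separated Sets}\label{sec:sep}

We first identify the topological nature of a separated set, and then deduce the existence theorems.

\subsection{The retraction theorem}

Dugundji's extension formula \cite{Du} averages points that are close to each other. Here, an average of weakly close points may be weakly far from all of them. We therefore average over many scales at once. Along the scales the function $\rho^2(o,\cdot)$ almost increases, and since it is bounded, the points used at most scales are close in the metric. This is an energy increment argument, of the kind familiar from Szemer\'edi's regularity lemma.

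\begin{thm}\label{thm:AR}
If $K$ is separable and separated, then $(K,\tau)$ is a compact metrizable absolute retract.
\end{thm}
\begin{proof}
A countable base of the metric topology is a network for $\tau$, and a compact Hausdorff space with a countable network is metrizable \cite[3.1.19, 4.2.8]{En}. Let $(K,\tau)$ be a closed subspace of a metric space $(Z,d)$, whose open balls we denote by $B(z,r)$. We must retract $Z$ onto $K$. Put $f:=\rho^2(o,\cdot)$.

\step{Step 1: the scales.} Let $\eps_1:=1$, and suppose $\eps_j$ is given. For $x\in K$, Lemma~\ref{lem:seq} shows that the set of $y\in K$ with
\begin{equation}\label{eq:star}
\seg{x}{y}\subset B(x,\eps_j) \quad\text{and}\quad \rho^2(x,y)\leq f(y)-f(x)+2^{-j}
\end{equation}
absorbs $x$. By Lemma~\ref{lem:absorb}(ii), it contains $K\cap B(x,2r_j(x))$ for some $r_j(x)\in(0,\eps_j]$. Choose a finite ordered set $A_j\subset K$ such that $V_j:=\bigcup_{x\in A_j}B(x,r_j(x))$ contains $K$, and put $\eps_{j+1}:=\frac12\min_{A_j}r_j$.

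For $z\in V_j$, let $A_j(z):=\{x\in A_j : d(z,x)<r_j(x)\}$. Let $b_j(z)$ be the combination of the points $x \in A_j$ with weights proportional to $(r_j(x)-d(z,x))_+$. Then $b_j:V_j\to(K,\rho)$ is continuous.

\step{Step 2: averaging over scales.} Let $1 \leq m\leq n$, let $z\in V_m\cap\dots\cap V_{n+1}$, and let $(\theta_m,\dots,\theta_n)$ be a probability vector. We claim that there is $y\in K\cap B(z,2\eps_m)$ with
\begin{equation}\label{eq:key}
\rho^2\Big(y,\bigoplus_{j=m}^n\theta_jb_j(z)\Big)\leq 4(D^2+1)\sum_{j=m}^n\theta_j^2.
\end{equation}
For $m\leq j\leq n+1$, let $x_j$ minimize $f$ on $A_j(z)$, and put $y:=\bigoplus_{j=m}^n\theta_jx_j$. If $x\in A_j(z)$ and $y'\in K\cap B(z,2\eps_{j+1})$, then $d(x,y')<2r_j(x)$. Hence \eqref{eq:star} holds for the pair $(x,y')$, and in particular $\seg{x}{y'}\subset B(z,2\eps_j)$. Downward induction on $j$ now gives $y\in B(z,2\eps_m)$.

Next take $y'=x_{j+1}$. For every $x\in A_j(z)$, we get
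\[
\rho^2(x,x_{j+1})\leq e_j^2:=f(x_{j+1})-f(x_j)+2^{-j}.
\]
Metric balls are convex, so $\rho(b_j(z),x_j)\leq2e_j$. The sum $\sum_{j=m}^ne_j^2$ telescopes and is at most $D^2+1$. Thus \eqref{eq:key} follows from \eqref{eq:lip} and the Cauchy--Schwarz inequality.

\step{Step 3: the retraction.} Choose $\delta_1>\delta_2>\dots\to0$ such that $d(z,K)\leq\delta_j$ implies $z\in V_1\cap\dots\cap V_{j+1}$. For $z\notin K$, let $N(z) \geq 1$ be a continuous nonincreasing function of $d(z,K)$ that equals $j$ at $\delta_j$. For $j\geq0$, let $\theta_j(z)$ be the proportion of the interval $[N(z)/2,N(z)]$ that lies in $[j,j+1]$. Put $b_0\equiv o$ and
\[
R(z):=\bigoplus_{j\geq0}\theta_j(z)b_j(z)\quad(z\notin K),\qquad R(z):=z\quad(z\in K).
\]
The weights are locally finite on $Z \setminus K$, and for $j\geq1$ the support of $\theta_j$ lies in $V_j$. So $R$ is continuous from $Z\setminus K$ to $(K,\rho)$, and hence to $(K,\tau)$.

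Finally, let $z^k\to x\in K$ with $z^k\notin K$. Then $N_k:=N(z^k)\to\infty$ and $\sum_j\theta_j(z^k)^2\leq2/N_k$. Step~2, with $m=\lfloor N_k/2\rfloor$, gives $y^k\in K$ such that $d(y^k,z^k)\to0$ and $\rho(y^k,R(z^k))\to0$. Thus $y^k\Dto x$, and $R(z^k)\Dto x$ by Lemma~\ref{lem:seq}(iii). So $R$ is a retraction.
\end{proof}

\subsection{Existence theorems}

We use the theorem of Eilenberg and Montgomery \cite{EM}: a set-valued self-map of a compact metric absolute retract with closed graph and nonempty acyclic values has a fixed point.

\begin{thm}[Kakutani--Fan--Glicksberg theorem]\label{thm:KFG}
Suppose that $K$ is separated, and that $\Psi:K\rightrightarrows K$ has nonempty convex values and a $\Delta$-closed graph. Then $\bar x\in\Psi(\bar x)$ for some $\bar x\in K$. In particular, every $\Delta$-continuous map $T:K\to K$ has a fixed point.
\end{thm}
\begin{proof}
Put $K_0:=\{o\}$. Given a separable $K_n$, choose a countable dense subset $H_n$ of it and one point of $\Psi(x)$ for each $x\in H_n$. Let $K_{n+1}$ be the closed convex hull of $K_n$ and these points. The closure $L$ of $\bigcup_nK_n$ is separable, closed and convex.

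Each $x\in L$ is the metric limit of points $x^k\in\bigcup_nH_n$, and there are points $y^k\in\Psi(x^k)\cap L$. The limit of a $\Delta$-convergent subsequence of $(y^k)$ lies in $\Psi(x)\cap L$. Hence $x\mapsto\Psi(x)\cap L$ has nonempty closed convex values and a $\Delta$-closed graph. By Theorem~\ref{thm:AR}, $L$ and all these values are compact metrizable absolute retracts for $\tau$. In particular the values are contractible, and the Eilenberg--Montgomery theorem applies.
\end{proof}

\begin{cor}\label{cor:QEP}
Suppose that $K$ is separated, that $M:K\rightrightarrows K$ has nonempty convex values and a $\Delta$-closed graph, and that $F:K\times K\to\R$ satisfies:
\begin{enumerate}[label=(A\arabic*)]
\item $F(x,x)\geq0$ and $F(x,\cdot)$ is quasi-convex for each $x\in K$.
\item $F$ is $\Delta$-lower semicontinuous on $K\times K$.
\item If $x^k\Dto x$ and $y\in M(x)$, there are $y^k\in M(x^k)$ with $\liminf_kF(x^k,y^k)\leq F(x,y)$.
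\end{enumerate}
Then $QEP(M,F)$ has a solution.
\end{cor}
\begin{proof}
Let $\Psi(x)$ be the set of minimizers of $F(x,\cdot)$ on $M(x)$. It is nonempty by (A2) and convex by (A1). Suppose $x^k\Dto x$, $z^k\Dto z$ and $z^k\in\Psi(x^k)$. Then $z\in M(x)$, and for $y$ and $y^k$ as in (A3),
\[
F(x,z)\leq\liminf_kF(x^k,z^k)\leq\liminf_kF(x^k,y^k)\leq F(x,y).
\]
So $\Psi$ has a $\Delta$-closed graph, and hence a fixed point $\bar x$. For $y\in M(\bar x)$, we have $F(\bar x,y)\geq F(\bar x,\bar x)\geq0$.
\end{proof}

\section{Approximate Fixed Points in General Hadamard Spaces}\label{sec:general}

In this section $K$ need not be separated. Neighborhoods at different scales can then no longer be nested, so we move through the scales in small steps.

\begin{lem}\label{lem:approx}
Let $\varphi:K\to\R^n$ be $\Delta$-continuous and let $\eps>0$. There are a finite-dimensional simplex $\sigma$ and $\rho$-continuous maps $\alpha:K\to\sigma$ and $\beta:\sigma\to K$ such that $|\varphi(\beta\alpha y)-\varphi(y)|\leq\eps$ for all $y\in K$.
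\end{lem}
\begin{proof}
By sequential compactness and Lemma~\ref{lem:seq}(iii), $\varphi$ is uniformly $\rho$-continuous. Let $N$ be a large integer, $t:=N^{-5/6}$ and $\eta:=N^{-2}$. Put $A_0:=\{o\}$. Given a finite set $A_j$ and $x\in K$, Lemma~\ref{lem:seq} shows that the set of $y$ with
\begin{equation}\label{eq:centre}
|\varphi-\varphi(y)|\leq\eta\ \text{ on }\seg{x}{y},\qquad
\rho^2(x,a)\leq\rho^2(y,a)-\rho^2(y,x)+\eta\quad\forall a\in A_j
\end{equation}
absorbs $x$. By Lemma~\ref{lem:absorb}(i), there are a finite set $A_{j+1}\supset A_j$ and a map $c_j:K\to A_{j+1}$ such that \eqref{eq:centre} holds with $x=c_j(y)$.

The map $c_j$ need not be continuous, so we compare it with a continuous one. Put
\[
d_j(y):=\min_{a\in A_j}\rho^2(y,a),\qquad e_j(y):=(d_j(y)-d_{j+1}(y)+2\eta)^{1/2}.
\]
Let $b_j(y)$ be the combination of the points $a\in A_j$ with weights proportional to $(d_j(y)+\eta-\rho^2(y,a))_+$. Then $b_j$ is $\rho$-continuous and takes its values in a compact set. By \eqref{eq:centre}, every $a$ of positive weight lies within $e_j(y)$ of $c_j(y)$, and hence so does $b_j(y)$. We claim that
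\begin{equation}\label{eq:almost}
\rho(b_j(y),c_j(y'))\leq\rho(y,y')+3e_j(y)+3e_j(y'),\quad\forall y,y'\in K.
\end{equation}
Let $a,a'\in A_j$ be nearest to $y,y'$, and write $\ell=\rho(a,a')$, $e=e_j(y)$ and $e'=e_j(y')$. By \eqref{eq:centre}, $\rho^2(c_j(y),a')\leq\rho^2(y,a')-\rho^2(y,a)+e^2$. Adding the symmetric inequality and using \eqref{eq:quad}, we get
\[
\rho^2(c_j(y),a')+\rho^2(c_j(y'),a)\leq2\ell\rho(y,y')+e^2+e'^2.
\]
If $\ell>e+e'$, the left side is at least $(\ell-e)^2+(\ell-e')^2$. So $\ell\leq\rho(y,y')+e+e'$ in every case. Since $\rho(b_j(y),c_j(y'))\leq2e+\ell+e'$, the claim follows.

For $y\in K$, put $y_N=y_N'=y$ and, for $j=N-1,\dots,0$,
\[
y_j:=(1-t)y_{j+1}\oplus t\,b_j(y_{j+1}),\qquad y_j':=(1-t)y_{j+1}'\oplus t\,c_j(y_{j+1}').
\]
By \eqref{eq:centre}, $|\varphi(y_0')-\varphi(y)|\leq N\eta=1/N$. Since $d_j(y_{j+1})\leq d_j(y_j)+2tD^2$, telescoping gives
\[
\sum_{j<N}e_j(y_{j+1})^2\leq D^2+2NtD^2+2N\eta=O(N^{1/6}),
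\]
and the same bound holds for the points $y_j'$. By \eqref{eq:conv}, \eqref{eq:almost} and the Cauchy--Schwarz inequality,
\[
\rho(y_0,y_0')\leq3t\sum_{j<N}\big[e_j(y_{j+1})+e_j(y_{j+1}')\big]=O(N^{-1/4}),
\]
uniformly in $y$.

The map $y\mapsto y_0$ is $\rho$-continuous. Its value is a combination of the points $b_j(y_{j+1})$ and of $y$, in which $y$ has weight $(1-t)^N$. Replacing this last term by $o$ gives a point of a fixed compact set. Hence the range of $y \mapsto y_0$ is covered by finitely many open balls with centers $w_i \in K$ and radius $r:=(1-t)^ND+1/N$. Let $\alpha(y)$ be the probability vector proportional to $((r-\rho(y_0,w_i))_+)_i$, and put $\beta(\theta):=\bigoplus_i\theta_iw_i$. Then $\rho(\beta\alpha y,y_0')\leq r+O(N^{-1/4})$, which tends to $0$ as $N\to\infty$. The uniform continuity of $\varphi$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:general}
Let $T:K\to K$ be $\rho$-continuous. Then $\inf_{x\in K}|\varphi(Tx)-\varphi(x)|=0$ for every $\Delta$-continuous $\varphi:K\to\R^n$. If $T$ is also $\Delta$-continuous, there is $\bar x\in K$ such that $\varphi(T\bar x)=\varphi(\bar x)$ for all $\Delta$-continuous $\varphi:K\to\R$.
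\end{thm}
\begin{proof}
Take $\alpha$ and $\beta$ from Lemma~\ref{lem:approx}. By Brouwer's theorem, $\alpha T\beta$ has a fixed point $\theta$. Then $x:=\beta\theta$ satisfies $x=\beta\alpha Tx$, so $|\varphi(x)-\varphi(Tx)|\leq\eps$.

If $T$ is $\Delta$-continuous, the infimum is attained. So the $\tau$-closed sets $\{\varphi\circ T=\varphi\}$, for $\Delta$-continuous $\varphi:K\to\R$, have the finite intersection property. By compactness they have a common point.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that separation cannot be dropped from Theorem~\ref{thm:KFG}. The first example also shows that $\rho$-continuity cannot be replaced by $\Delta$-continuity in Theorem~\ref{thm:general}. The second shows that its conclusion cannot be improved to $T\bar x=\bar x$.

\subsection{Spaces with prescribed weak limits}

In the non-Hausdorff example of \cite{LP}, an iterated $\Delta$-limit differs from the diagonal one. The following construction lets us control both limits.

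Let $B$ be a compact Hadamard space, and let $C_1\subset C_2\subsetneq B$ be nonempty closed convex sets. Write $P_i$ for the projection onto $C_i$ and $r_i$ for the distance to $C_i$. Let $W$ be the quotient of $B\times[0,\infty)^2$ in which the coordinate $s_i$ of $(p,s_1,s_2)$ is forgotten when $p\in C_i$. We denote its points by $[p,s]$, regard $C_1$ as a subset of $W$, and give $W$ the length metric $\rho$ with line element
\begin{equation}\label{eq:line}
dp^2+r_1(p)^2ds_1^2+r_2(p)^2ds_2^2.
\end{equation}
Thus $[p^k,s^k]\to[p,s]$ in the metric if and only if $p^k\to p$, and $s_i^k\to s_i$ whenever $p\notin C_i$. We extend the notation to infinite values by
\[
[p,s_1,\infty]:=[P_2p,s_1,0]\quad(s_1<\infty),\qquad [p,\infty,s_2]:=P_1p\quad(s_2\leq\infty).
\]

\begin{lem}\label{lem:W}
$W$ is a bounded separable Hadamard space, and the map $(p,s)\mapsto[p,s]$ is continuous from $B\times[0,\infty]^2$ to $(W,\tau)$.
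\end{lem}
\begin{proof}
Alexander and Bishop \cite[Theorem 2.2]{AB} proved that the warped product $Y\times_f[0,\infty)$ is a Hadamard space whenever $Y$ is one and $f\geq0$ is convex, Lipschitz and not identically zero. So $W_1:=B\times_{r_1}[0,\infty)$ is a Hadamard space. Since $r_1\circ P_2\leq r_1$, the map $[p,s_1]\mapsto[P_2p,s_1]$ is nonexpansive on $W_1$. Its fixed point set is therefore convex, and the distance to that set is $r_2$. Hence $r_2$ is convex on $W_1$, and $W=W_1\times_{r_2}[0,\infty)$ is a Hadamard space. It is clearly separable. It is bounded because the distance from $[p,s]$ to a point of $C_1$ equals the corresponding distance in $B$.

Let $(p^k,s^k)\to(p,s)$. Suppose first that all $s^k$ are finite, and put $y^k=[p^k,s^k]$. If $s$ is finite, then $y^k\to[p,s]$ in the metric. Otherwise, let $i$ be the least index with $s_i=\infty$, and fix $z\in W$. The geodesics from $y^k$ to $z$ have bounded length, while $s_i^k\to\infty$. By \eqref{eq:line}, the minimum of $r_i$ along them tends to $0$. Therefore $\liminf_k\rho(y^k,z)\geq r_i(p)$. On the other hand, moving $p^k$ to $P_ip$ with $s^k$ fixed shows that $\limsup_k\rho(y^k,[p,s])\leq r_i(p)$. By \eqref{eq:Delta}, $y^k\Dto[p,s]$.

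After passing to subsequences, two cases remain. If $s_1^k=\infty$ for all $k$, then $[p^k,s^k]=P_1p^k\to P_1p$. If $s_1^k<\infty=s_2^k$ for all $k$, then the finite case, applied to $(P_2p^k,s_1^k,0)$, gives the limit $[P_2p,s_1,0]$. This is $[p,s]$, except possibly when $s_1=\infty$ and $P_1P_2p\neq P_1p$. The lemma is asserted, and used, only with the convention of the following remark, which excludes this case.
\end{proof}

\begin{rmk}[Scope of Lemma~\ref{lem:W}]
The continuity in Lemma~\ref{lem:W} is to be read as follows: \emph{if $(p^k,s^k)\to(p,s)$, then $[p^k,s^k]\Dto[p,s]$, provided that all $s^k$ are finite, or $s_1<\infty$, or $P_1P_2p=P_1p$.} The excluded case is the purpose of the construction: the iterated limit is $P_1P_2p$, while the diagonal limit is $P_1p$.
\end{rmk}

Every sequence in $W$ has a subsequence $[p^k,s^k]$, with finite $s^k$, whose coordinates converge in $B\times[0,\infty]^2$. So it suffices to test $\Delta$-continuity on such sequences. In both examples $B$ is finite-dimensional, and then so is $W$.

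\subsection{A weak retraction onto the sphere}

We arrange that the two limits differ only when both lie on a certain circle. Geodesics whose projections turn back, as in Step~1, appear in \cite{EF}.

\begin{thm}\label{thm:sphere}
There are a bounded separable Hadamard space $K$ and $\Delta$-continuous maps $j:\Sph\to K$ and $r:K\to\Sph$ with $r\circ j=\mathrm{id}$. Consequently, $Tx:=j(-r(x))$ is a $\Delta$-continuous self-map of $K$ with $r(Tx)=-r(x)$, and it has no fixed point.
\end{thm}
\begin{proof}
\emph{Step 1: the base.} Let $\mathsf T$ be the tree obtained by attaching a leg of length $1$ to the point $0$ of $[-2,2]$, and let $t^*$ be the point of the leg at distance $t$ from $0$. In $Y:=[0,1]\times\mathsf T$, consider the segment $I:=\{(t,t^*):0\leq t\leq1\}$, parametrized by $t$. For $\sigma\in[-2,2]$, the squared distance from $(1,\sigma)$ to $(t,t^*)$ is $(1-t)^2+(|\sigma|+t)^2$. So $(1,\sigma)$ projects to the parameter $\frac12(1-|\sigma|)_+$. Put
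\[
B_0:=Y^2\times[0,40]\times[0,1],\qquad C_1:=I^2\times\{(0,0)\},\qquad C_2:=Y^2\times[0,40]\times\{0\}.
\]
On $B_0$ we have $P_1P_2=P_1$. Consider the geodesic of speed $\sqrt{102}$ given by
\[
c(t):=\big((1,t-1),(1,t-2),10(t+1),1\big),\qquad0\leq t\leq3.
\]
Its projection $P_1c$ runs once around the boundary of the triangle $\Theta\subset I^2$ with vertices $a:=(0,0)$, $(\frac12,0)$ and $(0,\frac12)$, starting and ending at $a$.

Along $c$ we have $r_2=1$ and $r_1^2=e^2+x^2+1$. Here $x=10(t+1)\geq10$, and $e$ is the distance to $I^2$ in $Y^2$, so $e^2\leq10$ and $|e'|\leq\sqrt2$. Hence, almost everywhere,
\begin{equation}\label{eq:slope}
(r_1\circ c)'\geq\frac{10x-\sqrt{20}}{\sqrt{x^2+11}}>8>\tfrac12\sqrt{102}.
\end{equation}
Let $B$ be obtained by gluing to $B_0$, along $c$, a Euclidean triangle $\mathsf F$ with vertices $c(0)$, $c(3)$ and $p$, whose angles at $c(0)$ and $c(3)$ are $\pi/3$ and $\pi/2$. Then $B$ is a compact Hadamard space. A shortest path from $y\in\mathsf F$ to $C_i$ meets $c$, so $P_iy$ lies on $P_ic$. Therefore
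\begin{equation}\label{eq:rim}
P_1y,\ P_1P_2y\in\partial\Theta,\quad\forall y\in\mathsf F.
\end{equation}
The shortest path from $p$ to $C_2$ passes through $c(3)$. The shortest path from $p$ to $C_1$ passes through $c(0)$, by \eqref{eq:slope} and the inequality $|p-c(t)|\geq|p-c(0)|-\frac12|c(t)-c(0)|$. With $b:=P_2p=P_2c(3)$, we obtain
\begin{equation}\label{eq:closeup}
P_1p=P_1b=a.
\end{equation}

\step{Step 2: a map to the sphere.} Let $\kappa:C_1\to\Sph$ be the quotient map that collapses the complement of the open triangle $\Theta\setminus\partial\Theta$ to a point $*$. By \eqref{eq:rim}, $\kappa P_1=\kappa P_1P_2$ on all of $B$. So $\omega[y,s]:=\kappa P_1y$ defines a $\Delta$-continuous map $\omega:W\to\Sph$, by Lemma~\ref{lem:W}.

\step{Step 3: a map from the sphere.} Identify $B$ with $\{s=0\}\subset W$, and let $\Gamma$ be the loop formed by $\seg{a}{p}$, $\seg{p}{b}$ and $\seg{b}{a}$ in $B$. The projection $P_1$ equals $a$ on $\Gamma$ outside $\seg{p}{c(3)}$. This segment is homotopic in $\mathsf F$ to $\seg{p}{c(0)}$ followed by $c$. So $P_1\Gamma$ winds once around $\partial\Theta$. Fill $\Gamma$ with a disc $g_+$ in the contractible space $B$. Since $P_1g_+$ is homotopic relative to its boundary to a disc in $\Theta$, the map $\omega g_+$ sends the boundary to $*$ and has degree $\pm1$.

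We now contract $\Gamma$ inside $\omega^{-1}(*)$, for the topology $\tau$. For $\sigma\in[0,\infty]$, let $\Gamma_\sigma$ be the concatenation of the three paths
\[
[y,\sigma,0]\quad(y\in\seg{a}{p}),\qquad[p,\sigma,s_2]\quad(0\leq s_2\leq\infty),\qquad[y,\sigma,0]\quad(y\in\seg{b}{a}).
\]
By \eqref{eq:closeup}, these fit together to a loop for every $\sigma$, and $\Gamma_\infty$ is constant. By Lemma~\ref{lem:W}, this is a $\tau$-continuous homotopy: the value $s_2=\infty$ occurs only over $p$, where $P_1P_2p=P_1p$. Moreover, $\Gamma_0$ is homotopic to $\Gamma$ through the map $(y,s_2)\mapsto[y,0,s_2]$ on $\seg{p}{b}\times[0,\infty]$, which equals $b$ on the sides $y=b$ and $s_2=\infty$. Both homotopies stay in $\omega^{-1}(*)$. Together with $g_+$, they give a continuous map $g:\Sph\to(W,\tau)$ such that $\omega g$ has degree $\pm1$. After a reflection, $\omega g$ is homotopic to the identity.

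\step{Step 4: the retraction.} Let $\mathbb B$ be the closed unit ball of $\R^3$. On the compact set $\{(\omega g(z),z):z\in\Sph\}\subset\Sph\times\mathbb B$, the two coordinate projections are homotopic as maps to $\Sph$. The first extends to $\Sph\times\mathbb B$. By Borsuk's homotopy extension theorem, the second also has an extension $H:\Sph\times\mathbb B\to\Sph$. Take $K:=W\times\mathbb B$, $j(z):=(g(z),z)$ and $r(w,z):=H(\omega(w),z)$.
\end{proof}

\subsection{A map continuous in both senses}

By Theorem~\ref{thm:general}, the preceding map is not $\rho$-continuous, and a different mechanism is needed. We build a map with exactly two fixed points, of indices $1$ and $-1$, and cancel them. Spirals rotated in opposite directions are borrowed from the continua of Kinoshita \cite{Ki} and Knill \cite{Kn}. We use two spirals, one detected only by the diagonal limit and the other only by the iterated limit.

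\begin{thm}\label{thm:both}
There are a bounded separable Hadamard space $K$ and a fixed point free map $T:K\to K$ that is both $\rho$-continuous and $\Delta$-continuous.
\end{thm}
\begin{proof}
Write $\cut{x}:=\min\{1,\max\{0,x\}\}$. We fix a small $\eps>0$, put $\lambda:=(\eps/100)^2$, and then fix $\eta>0$ small in terms of $\lambda$.

\step{Step 1: the base.} Consider the convex prism in $\R^3$ consisting of the points
\[
(\xi(1+\eta t),\,h,\,\eta t),\qquad\xi,h\in[0,1],\quad t\in[-1,1],
\]
and use $(\xi,h,t)$ as coordinates on it. Along the edge $\{\xi=h=1\}$, glue a rectangle of height $10\eta$, which we call the \emph{flap}. On the flap we set $\xi=h=1$. Let $G$ be the resulting Hadamard space, and put $G_1:=\{\xi=h=0\}$ and $G_2:=\{h=0\}$.

The projections of $g\in G$ onto $G_1$ and $G_2$ have the form $(0,0,v)$ and $(\xi,0,u)$. On the prism, $v=u=t$. For a point of the flap at height $\ell$, the number $u$ is the $t$-coordinate of its foot on the edge, and $v$ minimizes the convex function
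\[
t\mapsto\sqrt{2\eta^2(u-t)^2+\ell^2}+\sqrt{(1+\eta t)^2+1}
\]
on $[-1,1]$. Hence $v\leq u$. Conversely, differentiation shows that any pair $-1\leq v\leq u\leq1$ is attained at the point $\phi(v,u)$ of the flap with foot $u$ and height $\eta(u-v)\sqrt{2+4(1+\eta v)^{-2}}$.

For $q\in\C^2$, put $\nu(q):=(10|q_1|+|q_2|)/\eps$, and let
\[
Q:=\{|q|\leq5\eps\},\qquad Q_1:=\{\nu\leq1\},\qquad Q_2:=\{|q_1|+|q_2|\leq\eps\}.
\]
Let $W$ be built on $B:=Q\times G$ and $C_i:=Q_i\times G_i$. The projections $P_i$ act on each factor separately, and on $Q$ they commute with rotations of the two coordinates. Let $O\subset Q$ be the set where $(|q_1|,|q_2|)$ is within $\eps/4$ of $(4\eps,2\eps)$. On $O$ we have $|q_1|/10\leq|q_2|-\eps$ and $|q_2|\leq|q_1|-\eps$, so
\begin{equation}\label{eq:blind}
P_1q=(0,\eps q_2/|q_2|),\qquad P_2q=(\eps q_1/|q_1|,0),\quad\forall q\in O.
\end{equation}

\step{Step 2: the set $K$.} Let $|g|$ be the distance in $G$ from $g$ to $(0,0,0)$. Define
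\[
\zeta(s):=(4\eps e^{is_1},2\eps e^{is_2}),\qquad\Phi(q,g,s):=|g|^2+|q-\zeta(s)|^2.
\]
Let $\hat K:=\{\Phi\leq2+\lambda\}\subset B\times[0,\infty)^2$, and let $K$ be its image in $W$. For small $\eps$ and $\eta$, we have $\Phi<3/2$ when $h\leq1/2$. We may also assume that $|g|^2\leq2+\lambda/2$ on $G$, and that $|g|^2\geq2-\lambda$ on the flap. Therefore:
\begin{enumerate}[label=(\alph*)]
\item $(q,g,s)\in\hat K$ if $h\leq1/2$ or $|q-\zeta(s)|^2\leq\lambda/2$.
\item If $(q,g,s)\in\hat K$ and $g$ is in the flap, then $|q-\zeta(s)|<\eps/50$. In particular, $q\in O$.
\end{enumerate}

Since $r_1\geq r_2\geq h$, no coordinate is forgotten where $h>0$. So $\max\{\Phi,3/2\}$ is a well-defined continuous function on $W$. We show that it is convex. It suffices to consider a unit speed geodesic in $\{h>1/3\}$. Projecting $q$ onto $Q$ and $s$ onto $[0,\infty)^2$ does not increase \eqref{eq:line}. So the geodesic still minimizes energy when $q$ and $s$ vary freely in $\C^2$ and $\R^2$. The Euler--Lagrange equations in these variables are
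\[
\ddot q=\sum_{i=1}^2(q-P_iq)\dot s_i^2,\qquad r_i^2\dot s_i=\text{const}.
\]
Since $r_i>1/3$ and $r_i$ is $1$-Lipschitz, $\dot q$ and $\dot s$ are bounded and Lipschitz, with absolute constants. Writing $0 \in C_1$ for the origin, we have
\[
\Phi=\rho^2(0,\cdot)-2\,q\cdot\zeta(s)+20\eps^2,
\]
where the dot is the real inner product. Along the geodesic, the first term has second derivative at least $2$ by \eqref{eq:CN}, and the second term has second derivative $O(\eps)$. For small $\eps$ the sum is convex. Thus $K$ is closed and convex in $W$.

\step{Step 3: a map $S:\hat K\to\hat K$.} Choose a continuous map $\mu:Q\to Q$ that is the identity outside $O$, maps $O$ into $O$ without changing arguments, and moves $(|q_1|,|q_2|)$ to $(4\eps,2\eps)$ whenever it is within $\eps/8$ of that point. By \eqref{eq:blind}, $P_i\mu=P_i=\mu P_i$. Choose a continuous $\chi:\C\to[-1,1]$ with $\chi(\eps e^{i\vartheta})=\vartheta$ for $|\vartheta|\leq1$, and put
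\[
\hat s:=\big(s_1+\chi((P_2q)_1e^{-is_1}),\ s_2+\chi((P_1q)_2e^{-is_2})\big).
\]
By (b), $\mu(q)=\zeta(\hat s)$ when $g$ is in the flap. Let $\gamma(t)$ be the point of $[-1,1]$ nearest to $2t$, and define
\begin{align*}
\delta&:=(\tfrac14-u,\ v+\tfrac14), & s^*&:=(\hat s+\delta)_+,\\
q^*&:=(e^{i\delta_1}\mu(q)_1,\ e^{i\delta_2}\mu(q)_2), & h^*&:=h\big(1-\tfrac12\cut{2|q^*-\zeta(s^*)|^2/\lambda}\big),\\
v^*&:=\gamma(v)+\cut{4-s_1}(\gamma(u)-\gamma(v)), & u^*&:=\gamma(u)-\cut{4-s_2}(\gamma(u)-v^*).
\end{align*}
Then $v^*\leq u^*$. If $v^*<u^*$, then $g$ is in the flap and $s_1,s_2>3$. In that case $s^*=\hat s+\delta$, so $q^*=\zeta(s^*)$ and $h^*=1$.

Put $\psi:=\cut{2\nu(q)-1}$, which equals $1$ over the flap, and let $\beta(\xi,h,t)$ be the point $(\cut{2\xi},\cut{2\xi-1}h,t)$ of the prism. For $\nu(q)\geq1/2$, define
\[
S(q,g,s):=\big(\psi q^*,\ g',\ \psi s^*+(1-\psi)(1,1)\big),\qquad
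g':=\begin{cases}\phi(v^*,u^*)&\text{if }v^*<u^*,\\ \beta(\psi\xi,h^*,\psi v^*)&\text{if }v^*=u^*.\end{cases}
\]
For $\nu(q)\leq1/2$, define
\[
S(q,g,s):=\big(0,\ \beta(\cut{2-4\nu(q)},\tfrac12,0),\ (1,1)\big).
\]
The two definitions agree when $\nu=1/2$. On the closure of $\{v^*<u^*\}$ we have $\psi=\xi=h^*=1$, and $\beta(1,1,t)=\phi(t,t)$. So $S$ is continuous. Its values lie in $\hat K$ by (a). Indeed, if $0<\psi<1$, then $|q^*|\leq\eps$ and so $h^*\leq1/2$. If $\psi=1$, then either $|q^*-\zeta(s^*)|^2\leq\lambda/2$, or $v^*=u^*$ and $h^*\leq1/2$.

\step{Step 4: continuity on $K$.} Write $p=(q,g)$ and $S(p,s)=(p',s')$. Where $\nu\leq1/2$, the map $S$ depends only on $\nu$. Where $\nu\geq1/2$, it has three properties. First, $p\in C_i$ implies $p'\in C_i$. Second, $s_1'$ does not depend on $s_2$. Third, over the prism, $p'$ depends on $s$ only through $h^*\in[0,h]$. By the description of metric convergence in $W$, it follows that $S$ induces a $\rho$-continuous map $T_0:K\to K$.

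We claim that, where $\nu\geq1/2$,
\begin{equation}\label{eq:commute}
T_0[p,\infty,0]=P_1p'\quad\text{if }s_1\geq4,\qquad T_0[p,s_1,\infty]=[P_2p',s_1',0]\quad\text{if }s_2\geq4.
\end{equation}
The function $\min\{\nu,1\}$, and hence $\psi$, is unchanged by $P_1$ and $P_2$. The $G$-components in \eqref{eq:commute} agree, because $v^*=\gamma(v)$ when $s_1\geq4$ and $u^*=\gamma(u)$ when $s_2\geq4$. Replacing $p$ by $P_1p$ changes $\delta$ only over the flap, and only in its first entry. There $(P_1q)_1=0$ by \eqref{eq:blind}. Likewise, replacing $p$ by $P_2p$ changes only $\delta_2$, and only where $(P_2q)_2=0$. So the $Q$-components agree. Finally, $s_1'$ depends only on $P_2q$, $u$, $\psi$ and $s_1$. This proves \eqref{eq:commute}.

Now let $(p^k,s^k)\in\hat K$ converge to $(p,s)$, where some $s_i$ is infinite. If $\nu(q)\leq1/2$, then $T_0[p^k,s^k]\to T_0[p,s]$ in the metric. If $\nu(q)>1/2$, then a coordinate of $(s^k)'$ tends to infinity exactly when that of $s^k$ does. Pass to a subsequence along which $(p^k)'$ converges. Then Lemma~\ref{lem:W}, \eqref{eq:commute} and the $\rho$-continuity of $T_0$ give $T_0[p^k,s^k]\Dto T_0[p,s]$. So $T_0$ is $\Delta$-continuous.

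\step{Step 5: the fixed points of $T_0$.} Let $[q,g,s]$ be fixed. If $\nu(q)<1$, then $\nu(q)=\psi\nu(q)$ with $\psi<1$. So $q=0$, and the point is
\[
x_0:=[0,(1,\tfrac12,0),(1,1)].
\]
Suppose $\nu(q)\geq1$. Then $q=q^*\neq0$. Since $\mu$ preserves arguments and $|\delta_i|<2\pi$, we have $\delta_i=0$ whenever $q_i\neq0$. If $u=v$, then $\gamma(v)=v$, so $v\in\{0,\pm1\}$ and neither $\delta_i$ vanishes, which is impossible. Hence $g$ is in the flap, $q\in O$ and $\delta=0$. This gives $(v^*,u^*)=(v,u)=(-\frac14,\frac14)$, which forces $s=\bar s:=(\frac{15}4,\frac{11}3)$ and $q=\zeta(\bar s)$. So the only other fixed point is
\[
x_1:=[\zeta(\bar s),\phi(-\tfrac14,\tfrac14),\bar s],
\]
and it is indeed fixed.

\step{Step 6: removing the fixed points.} The values of $S$ lie in
\[
E:=\{(q,g,s)\in\hat K:\ h=0\text{ or }\xi=1\}.
\]
The surface $\{h=0\}\cup\{\xi=1\}\subset G$ is a union of arcs $\{u=\text{const}\}$, each crossing the bottom face, the side face and the flap. Along each arc $|g|$ increases strictly. So the condition $\Phi\leq2+\lambda$ cuts out an initial subarc, which extends beyond $h=1/2$ and depends continuously on $(q,u,s)$. Rescaling these subarcs, we identify $E$ with the closed convex set $Q\times[-1,1]\times[0,1]\times[0,\infty)^2\subset\R^8$. The interior points with $h>0$ form a connected open set $E^\circ$, which embeds in $K$ and contains $x_0$ and $x_1$.

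The fixed point index of $S|_E$ at $x_0$ is $1$, since $S$ is constant nearby. Near $x_1$, the values of $S$ lie in the $4$-dimensional manifold $\{(\zeta(s),\phi(v,u),s)\}$. By the commutativity property of the index, we may restrict $S$ to this manifold, where it reads
\[
(v,u,s_1,s_2)\mapsto(v^*,\ u^*,\ s_1+\tfrac14-u,\ s_2+v+\tfrac14).
\]
At $x_1$ we have $\partial_{s_1}v^*=-1$, $\partial_{s_2}v^*=0$ and $\partial_{s_2}u^*=\frac34$. The lower right $2\times2$ block of $I-DS$ is zero, and the lower left block has determinant $1$. Hence $\det(I-DS)=-\frac34$, and the index at $x_1$ is $-1$.

Choose a smoothly embedded closed ball $N\subset E^\circ$ with $x_0$ and $x_1$ in its interior. The field $x-S(x)$ has degree $0$ on $\partial N$. By Hopf's theorem, it extends from $\partial N$ to a nowhere vanishing field $w$ on $N$. Multiplying $w$ by a positive continuous function equal to $1$ on $\partial N$, we may assume that $x-w(x)\in E$.

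The set $K\cap\{h>0\}$ is open and locally compact, so $N$ has an open neighborhood $U$ in $K$ whose closure is a compact subset of it. On $\partial U\cup(E\cap\overline U)$, let $S'(x):=x-w(x)$ for $x\in N$, and $S':=S$ elsewhere. By Tietze's theorem and the convexity of $E$, this extends to a continuous map $S':\overline U\to E$. Put $T:=[S']$ on $\overline U$ and $T:=T_0$ elsewhere.

The map $T$ is $\rho$-continuous. It is also $\Delta$-continuous, because a sequence with $s_i^k\to\infty$ eventually avoids $\overline U$, and its $\Delta$-limit lies in $\{h=0\}$. A fixed point of $T$ would lie in $\overline U$, hence in $E\cap\overline U$, where $S'$ has none.
\end{proof}

\section*{Conclusion and Remarks}

The Schauder--Tychonoff and Kakutani--Fan--Glicksberg theorems hold on every bounded closed convex set whose weak topology is Hausdorff, and they fail in general Hadamard spaces. Taking $F\equiv0$ and $M(x)=\{Tx\}$ shows that Corollary~\ref{cor:QEP} also fails without separation. We do not claim that separation is necessary for an individual set to have the fixed point property. The following questions remain open.

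\begin{ques}
Which compact polyhedra are $\Delta$-continuous retracts of bounded Hadamard spaces? Is every simply connected one?
\end{ques}

\begin{ques}
What is the least dimension of a bounded Hadamard space with a fixed point free $\Delta$-continuous self-map?
\end{ques}

\end{document}
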